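# The Price of Preemption in Age of Incorrect Information Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In remote estimation of a discrete-time Markov chain (DTMC), age of incorrect information (AoII) is often minimized under a preemption rule: a packet is dropped once the source leaves the value it carries. We determine how much this rule can cost. We consider push-based transmissions with an arbitrary delay distribution, in particular a discrete phase-type (DPH) one, and a monitor that keeps the latest received value. The cost per slot is $\text{AoII}^p$, $p\ge1$, plus $\lambda$ when transmitting. For sources whose self-transition probabilities lie in $[1/2,3/4]$, the worst-case ratio between the optimum preemptive cost and the optimum unrestricted cost is of order
$$\left(\frac{\kappa^2(\kappa^p+\lambda)}{\kappa+d\,(d^p+\lambda)}\right)^{p/(p+1)}.$$
Here $d$ and $\kappa$ are two restart times of the delay distribution. The result holds for every channel and every $\lambda\geq0$, with constants that depend only on $p$. For a deterministic delay $D$ and $\lambda=0$, the ratio is $\Theta(2^{pD})$. For a geometric delay with mean $d$, it is $\Theta(d^{p/(p+1)})$ for every $\lambda$, even when the self-transition probabilities range over $[1/2,1)$. Thus, on a memoryless channel, letting incorrect packets through can improve linear AoII by a factor of order $\sqrt d$, and no transmitter can gain more on these sources.

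## I. Introduction

Age of incorrect information (AoII) counts how long a monitor has been continuously wrong about a source [2]. For a source process $X_t$ with estimate $\hat X_t$, it is
$$A_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.\tag{1}$$
Unlike age of information (AoI), it is reset whenever the source visits the estimated value. Therefore, a value that is already incorrect on arrival can still be a good estimate, if the source keeps returning to it.

We consider the system of Cosandal, Ulukus and Akar [1]. A transmitter observes a finite DTMC, pushes updates over a channel with DPH delay, and receives instantaneous feedback. In [1], a packet is preempted as soon as the source changes. This makes every delivery a synchronization point, which is what reduces the problem to a semi-Markov decision process (SMDP) on the states of the source. We ask how much is lost by this rule.

The same rule is imposed in the extended version [3]. It is also imposed in the continuous-time model of [4], where thresholds that depend on both the state and the estimate are shown to be optimum subject to it. The rule is natural from the AoI viewpoint, since preempting in favor of the freshest packet is optimum for exponential service times [5]. Preemption is treated as a decision for AoI in [6], and for AoII with a two-state source in [7], which is the closest work on our question. General DTMC sources with retransmissions are studied in [8]. To the best of our knowledge, no earlier work bounds the loss due to preemption for general Markov sources, from above or from below.

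The loss arises as follows for linear AoII and a geometric delay with mean $d$. Suppose that the source returns to an *anchor* state about every $\sqrt d$ slots. A preemptive transmitter can send the anchor only while the source is there, so it needs about $d^{3/2}$ slots to deliver it. If the anchor changes somewhat faster than this, the AoII is of order $d$. A transmitter that keeps sending its outdated sample delivers the anchor in about $d$ slots, and attains an AoII of order $\sqrt d$.

Our contributions, for the penalty $A_t^p$, are as follows. i) For every channel and transmission weight, we construct a source on which every preemptive policy, including the SMDP optimum of [1], loses the factor displayed in the abstract, up to a constant. ii) We prove a matching upper bound for sources with self-transition probabilities in $[1/2,3/4]$. It holds even against transmitters that send values they have never observed. iii) We extend the upper bound to self-transition probabilities in $[1/2,1)$ under a condition on the channel and the weight, which geometric and mixed-geometric delays always satisfy.

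### Notation

A real number $p\ge1$ is fixed throughout. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for a constant $C$ that depends only on $p$. The minimum of $a$ and $b$ is $a\wedge b$. The subscript in $\mathbb P_x$ and $\mathbb E_x$ is the initial state of the source.

## II. Restart Times and Return Times

### A. Restart Times of the Channel

Let the delay $\Delta$ be a positive integer random variable. We define
$$d=\min_{k\in\{1,2,\dots,\infty\}}\frac{\mathbb E[\Delta\wedge k]}{\mathbb P(\Delta\le k)},\qquad \kappa=\frac1{\mathbb E[2^{-\Delta}]}.\tag{2}$$
The first quantity is the mean delivery time when a packet is restarted with the best fixed timeout, a notion due to Luby, Sinclair and Zuckerman [9]. The second is the mean number of tries when each slot destroys the packet with probability $1/2$. For $\Delta\sim\text{DPH}(\boldsymbol\gamma,\boldsymbol G)$ with $\boldsymbol h=\boldsymbol 1-\boldsymbol G\boldsymbol 1$, we have $1/\kappa=\boldsymbol\gamma(2\boldsymbol I-\boldsymbol G)^{-1}\boldsymbol h$.

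A *round* consists of sending one value with the best timeout until it is delivered or $\lceil2d\rceil$ slots have passed.

**Lemma 1.** *We have $\mathbb P(\Delta\le k)\le\mathbb E[\Delta\wedge k]/d\le k/d$ for all $k$, and $1\le d\le\kappa$. A round succeeds with probability at least $1/2$.*

*Proof.* The first inequalities and $d\ge1$ follow from (2). For an independent timeout $K$ with $\mathbb P(K\ge k)=2^{1-k}$, they give $2/\kappa=\mathbb P(\Delta\le K)\le\mathbb E[K]/d=2/d$. The last claim is Markov's inequality. ∎

### B. Return Times of the Source

Let $X_t$ be a finite irreducible DTMC, fix an integer $u\ge2$, and put $F(n)=\sum_{i=0}^{n-1}i^p$. We say that a state $y$ is *absent at time $t$* if it is not visited in $[t,t+u)$. With $T_y\geq 1$ the return time to $y$, define
$$\mu(x,y)=\mathbb P_x(y\text{ is absent at time }0),\qquad \epsilon(y)=\frac{u}{F(u)}\cdot\frac{\mathbb E_y[F(T_y\wedge u)]}{\mathbb E_y[T_y\wedge u]},$$
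$$c(x,y)=\mu(x,y)+\epsilon(y),\qquad\psi(x)=\min_y c(x,y).\tag{3}$$
Since $F(n)/n$ is nondecreasing, $\epsilon(y)\le1$. The number $c(x,y)$ measures how poor an estimate $y$ is over the next few multiples of $u$ slots.

Fix an ordering of the states in which $\epsilon$ is nondecreasing. Let $\sigma(y)$ be the first state $z$ with $\mu(y,z)\le1/2$. Since $\mu(y,y)=0$, we have $\epsilon(\sigma(y))\le\epsilon(y)$.

Start the chain at $y$, and let $T_1,T_2,\dots$ be the lengths of its excursions from $y$. For $s\ge1$, let $n$ be the first index with $T_n>u$ or $T_1+\dots+T_n\ge s$, and put $\Phi_s=\sum_{i\le n}F(T_i\wedge u)$. The sum $\sum_{i\le n}(T_i\wedge u)$ lies between $s\wedge u$ and $s+u$. Applying Wald's identity to both sums gives
$$\frac{s\wedge u}{u}\,\epsilon(y)F(u)\le\mathbb E_y[\Phi_s]\le\Big(1+\frac su\Big)\epsilon(y)F(u).\tag{4}$$

**Lemma 2.** *The following hold for all states $x,y$ and integers $s\ge0$.*

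*i) $\mathbb P_x(y\text{ is absent at some time in }[0,s])\le(1+s/u)\,c(x,y)$, and $\mathbb E_x[\psi(X_s)]\le(2+s/u)\,\psi(x)$.*

*ii) Let $b_t$ be the time since the last visit to $y$ in $[0,t]$, with $b_t=t$ if there is none. Then $\mathbb E_x\sum_{t<3u}b_t^p\ge F(u)\,c(x,y)/2$.*

*iii) $c(y,\sigma(y))\le9\epsilon(y)$.*

*Proof.* i) Suppose that $y$ is absent at some time in $[0,s]$, but not at time $0$. Then an excursion longer than $u$ starts fewer than $s$ slots after the first visit to $y$. Hence $\Phi_s\ge F(u)$ when the excursions are counted from that visit, which has probability at most $(1+s/u)\epsilon(y)$ by (4). This proves the first claim. For the second, take the minimizing $y$ in $\psi(x)$ and use
$$\mathbb E_x[\psi(X_s)]\le\mathbb E_x[c(X_s,y)]=\mathbb P_x(y\text{ is absent at time }s)+\epsilon(y).$$

ii) If $y$ is absent at time $0$, the sum is at least $F(u)$. Otherwise, it is at least $\Phi_u$ counted from the first visit, because these truncated excursions end before time $3u$. By (4), the mean is at least $F(u)[\mu+(1-\mu)\epsilon]\ge F(u)(\mu+\epsilon)/2$, where $\mu=\mu(x,y)$ and $\epsilon=\epsilon(y)$.

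iii) Put $z=\sigma(y)$ and $\epsilon=\epsilon(y)$, and start from $y$. Let $t_1$ be the first visit to $z$, and let $t_2$ be the first visit to $y$ at or after $t_1$. By part i), the event $\{t_1<u,\ t_2<t_1+u\}$ has probability at least $1/2-2\epsilon$. Given this event, $z$ is absent at time $t_2$ with probability $\mu(y,z)$. On the other hand, part i) applied at time $t_1$ shows that $z$ is absent at some time in $[t_1,t_1+u]$ with probability at most $2\epsilon(z)\le2\epsilon$. Thus $(1/2-2\epsilon)\mu(y,z)\le2\epsilon$, which gives $\mu(y,z)\le8\epsilon$. Finally, $\epsilon(z)\le\epsilon$. ∎

## III. System Model

The source is an irreducible DTMC with $N\ge2$ states, transition probabilities $q_{ij}$ and stationary distribution $\pi$. We call it *lazy* if $q_{ii}\ge1/2$ for all $i$. Transitions occur just before the end of a slot, and initially $\hat X_0=X_0$.

At the beginning of slot $t$, the transmitter knows $X_0,\dots,X_t$ and all past deliveries, and it may randomize. It idles, continues the packet in service, or starts a new packet carrying any state. Idling or starting a new packet discards an unfinished one. The transmitter also decides whether a source transition at the end of this slot is to cancel the packet.

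Packets have independent delays distributed as $\Delta$. These are independent of the source, and the channel phase is not observed. A packet that completes $\Delta$ slots of service without being discarded or canceled is delivered. Its content is the estimate from the next slot until the next delivery.

The cost of a policy is
$$\limsup_{L\to\infty}\frac1L\sum_{t<L}\mathbb E\big[A_t^p+\lambda\delta_t\big],\tag{5}$$
where $\delta_t$ is one if a packet is served in slot $t$, and zero otherwise.

**Definition 1 (Preemptive Policies).** *A policy is preemptive if every packet served in a slot $t$ carries $X_t$. The infimum of (5) over preemptive policies is $J_{\rm pre}$, and the infimum over all policies is $J_{\rm all}$.*

The multi-threshold, single-threshold and random sampling policies of [1] are all preemptive. Thus, with the penalty functions $f_j(x)=x^p$, each of them costs at least $J_{\rm pre}$. Define
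$$\Lambda=d^{p+1}+\lambda d,\qquad\theta=(\kappa^{p+1}+\lambda\kappa)^{\frac1{p+1}},\qquad m=\Big(1+\frac\Lambda\kappa\Big)^{\frac1{p+1}},$$
$$\Gamma=\Big(\frac\theta m\Big)^p=\left(\frac{\kappa^2(\kappa^p+\lambda)}{\kappa+d\,(d^p+\lambda)}\right)^{\frac p{p+1}}.\tag{6}$$
Note that $\kappa\le\theta\le\kappa m$ and $\lambda\kappa/\theta\le\theta^p$.

**Theorem 1.** *Fix any delay distribution and any $\lambda\ge0$.*

*a) There is a source with $q_{ii}=1/2$ for all $i$ and $N\lesssim\theta$ such that $J_{\rm pre}\gtrsim\Gamma J_{\rm all}$. This remains true if $J_{\rm all}$ is restricted to policies that send only values already observed.*

*b) For every lazy source, $J_{\rm pre}\lesssim\Gamma J_{\rm all}$, provided that $\max_iq_{ii}\le3/4$ or $\kappa\le2\Lambda$.*

Part a) is proved in Section IV, and part b) in Sections V and VI. We first record two facts that hold for every policy.

*a) Delivery rate:* Fix the entire source path and the private randomness of the transmitter. While a packet is in service, the transmitter learns only that it has not been delivered. Each packet therefore has a timeout that is determined when it starts. Applying Lemma 1 to each packet, with the timeout truncated at the end of a given window of slots, gives
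$$\mathbb E[\text{packets started and delivered in the window}]\le\frac1d\,\mathbb E[\text{transmission slots in the window}].\tag{7}$$
This also holds conditionally on the source path and on the history at the start of the window.

*b) Source transitions:* Suppose that the source is lazy and $X_t=\hat X_t=x$. If there is no packet, or a transition would cancel it, then every transition causes a mismatch in slot $t+1$. Otherwise, $\hat X_{t+1}$ is conditionally independent of $X_{t+1}$, and they agree with probability at most $\max_yq_{xy}=q_{xx}$. So, whatever the estimate is in slot $t$, there is a mismatch in slot $t$ or $t+1$ with conditional probability at least $1-q_{X_tX_t}$. Hence,
$$J_{\rm all}\ge\frac12\sum_x\pi_x(1-q_{xx})>0.\tag{8}$$

## IV. Construction of a Worst-Case Source

Since $\Gamma\le\kappa^p$ and $J_{\rm pre}\ge J_{\rm all}$, Theorem 1a) is trivial for bounded $\kappa$. We therefore assume that $\kappa$ exceeds a large absolute constant, and in particular $\kappa\ge700$. Put
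$$K=\lceil\theta\rceil+1,\qquad\rho=\frac{60}{\kappa m}.$$

The states are the pairs $(r,i)$ of a *regime* $r\in\{0,1\}$ and a *position* $i\in\{0,\dots,K\}$. The two states with position $0$ are the *anchors*. In each slot, the source stays with probability $1/2$. Otherwise, it moves as follows.

- From position $0$, it goes to a uniform position in $\{1,\dots,K\}$.
- From position $i\ge1$, it goes to $0$ with probability $1/m$, and otherwise to a uniform position in $\{1,\dots,K\}\setminus\{i\}$.
- Independently, with probability $2\rho$, the regime is redrawn uniformly.

All self-transition probabilities equal $1/2$, and redraws occur independently across slots with probability $\rho$. Position $0$ has stationary probability $1/(m+1)$. From any other position, it is reached after a geometric time with mean $2m$.

*a) Calculation of the cost with outdated samples:* Let the *target* be the most recently visited anchor. While the estimate differs from the target, the transmitter sends the target in successive rounds, and does not cancel packets on source transitions. When the target changes, it discards its packet and applies the same rule to the new target. We ignore the initial transient, which has finite expected cost.

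The target changes at rate at most $\rho$. By Lemma 1, each change causes at most $2\lceil2d\rceil\le6d$ transmission slots on average. The transmission cost is therefore at most $6\lambda\rho d$.

Next, start from any configuration. If there is no redraw, the system synchronizes once the source has reached position $0$, the target has been delivered, and the source has reached position $0$ again. Each of the two hitting times exceeds $32m$ with probability at most $1/16$. Four complete rounds all fail with probability at most $1/16$. A redraw occurs within $w=\lceil64m\rceil+5\lceil2d\rceil$ slots with probability at most $\rho w$. Since $m\ge d\kappa^{-1/(p+1)}$, we have $\rho w=O(\kappa^{-1/2})$, which is at most $1/4$ for large $\kappa$. Thus, the system synchronizes within $w$ slots with probability at least $1/2$. Consequently, the time $V$ to synchronize from any configuration satisfies $\mathbb E[V^{p+1}]\lesssim(m+d)^{p+1}$.

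An out-of-sync interval of length $T$ has total penalty at most $T^{p+1}$. It begins when the source leaves an anchor that is both the estimate and the target. It ends with this excursion from position $0$, unless a redraw occurs first. In that case, $T$ is at most the length of the excursion plus the time $V$ counted from the first redraw. Excursions occur at rate at most $1/m$, and their lengths have $(p+1)$th moment $\lesssim m^{p+1}$. Since $\rho m\le1$ and $\Lambda\le\kappa m^{p+1}$, the cost of this policy is
$$\lesssim m^p+\rho(m+d)^{p+1}+\lambda\rho d\lesssim m^p+\rho\Lambda\lesssim m^p.\tag{9}$$

*b) Calculation of the cost with preemption:* Take any preemptive policy. We show that its cost is $\gtrsim\theta^p$, so we may assume that the cost is at most $\theta^p$. By the *frequency* of an event indexed by time, we mean the limit superior of the time average of its probability.

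A packet can be delivered only if the source stays for $\Delta-1$ transitions, which has probability $2/\kappa$. Packets carrying an anchor can start only at position $0$. Hence, anchors are delivered with frequency at most $2/(\kappa m)$.

Deliveries of any kind have frequency at most $4/\theta$. Indeed, if $\lambda\le\kappa^p$, then $\theta\le2\kappa$, so $2/\kappa\le4/\theta$. If $\lambda>\kappa^p$, then $\theta^{p+1}\le2\lambda\kappa$, and transmission slots have frequency at most $\theta^p/\lambda\le2\kappa/\theta$.

Let $s_t$ be the probability that the system is in sync at a non-anchor state in slot $t$. The source enters any given non-anchor state with probability at most $1/(2\theta)$ per slot. Therefore,
$$s_{t+1}\le\frac{s_t}2+\mathbb P(\text{delivery in slot }t)+\frac1{2\theta},$$
and such slots have frequency at most $9/\theta$.

Put $\ell=\lceil\theta/700\rceil\le\theta/350$ and $W=\lceil2/\rho\rceil\le3/\rho$, and note that $W\ge\ell$. If $A_t<\ell$, the system was in sync at some time in $(t-\ell,t]$. Then one of the following events occurs.

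1. It was in sync at a non-anchor state in $(t-\ell,t]$. This has frequency at most $9\ell/\theta$.
2. A redraw occurred in the last $\ell$ transitions. This has frequency at most $\rho\ell\le60\ell/\theta$.
3. An anchor was delivered in the last $W$ slots. This has frequency at most $2W/(\kappa m)\le0.1$.
4. The estimate $\hat X_{t-W}$ is the anchor of the regime of $X_t$. After a redraw the regime is uniform, so this has probability at most $(1+(1-\rho)^W)/2\le0.57$.

To see that the list is complete, suppose that the first three events fail. Then the synchronization was at an anchor, this anchor has been the estimate since time $t-W$, and the regime has not changed since the synchronization. This is the fourth event.

The four bounds sum to at most $0.87$. Hence, the cost is at least $0.13\,\ell^p\gtrsim\theta^p$. Together with (9), this proves Theorem 1a). ∎

## V. Reference Process Formulation

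For the upper bound, we replace the best unrestricted policy by an idealized estimate that changes instantly, but seldom.

**Definition 2 (Reference Process).** *A reference is a state-valued process $Z_t$ with $Z_0=X_0$, where $Z_t$ is a function of $X_0,\dots,X_t$ and of private randomness. Slot $t$ is a hit if $Z_t=X_t$, and a switch if $Z_t\ne Z_{t-1}$. Let $B_t$ be the time since the last hit. The penalty $a$ and the switching rate $\nu$ of the reference are the limits superior of the time averages of $\mathbb E[B_t^p]$ and of $\mathbb P(Z_t\ne Z_{t-1})$.*

**Lemma 3.** *Every lazy source has a reference with $a+\Lambda\nu\lesssim J_{\rm all}$.*

The lemma is not immediate for small $\lambda$, because a policy may then change the estimate every $d$ slots almost for free. The Markov property shows that this helps by at most a constant factor.

*Proof.* If $\lambda\ge d^p$, let $Z_t$ be the estimate of a policy with cost at most $2J_{\rm all}$, run with privately simulated delays. Then $a\le2J_{\rm all}$, and (7) gives $\Lambda\nu\le2\lambda d\nu\le4J_{\rm all}$. If $\lambda<d^p$ and $d<60$, then $\Lambda\lesssim1$, and $Z_t=X_t$ works by (8).

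Assume now that $\lambda<d^p$ and $d\ge60$. We use Section II-B with $u=\lfloor d/30\rfloor$, so that $\Lambda\lesssim u^{p+1}\lesssim F(u)$. Put $\bar\psi=\sum_x\pi_x\psi(x)$. A lazy source is aperiodic, so $\mathbb E[\psi(X_t)]\to\bar\psi$. It suffices to show that $J_{\rm all}\gtrsim u^p\bar\psi$, and that some reference has $a+u^{p+1}\nu\lesssim u^p\bar\psi$.

*a) Lower bound on $J_{\rm all}$:* Fix a policy, and divide time into blocks of length $n=3u\le d/10$. Call a block *hot* if, at its start, there is an unfinished packet that has been served for $\alpha$ slots, and
$$\mathbb P(\Delta\le\alpha+n\mid\Delta>\alpha)>1/2.$$
Call it *cold* otherwise. The first block is cold.

If $\alpha\le n$, this conditional probability is at most $(1/5)/(4/5)$ by Lemma 1. Therefore, a hot block is followed by a hot block only if the same packet stays in service throughout. Given the history and the entire source path, this has probability less than $1/2$. So the $i\ge1$ blocks that follow a given block are all hot with conditional probability at most $2^{1-i}$.

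We charge each block to the last cold block at or before it. By Lemma 2i), and since $1+\sum_{i\ge1}2^{1-i}(2+3i)=17$, for every $H$ we have
$$\sum_{b<H}\mathbb E[\psi(X_{bn})]\le17\sum_{b<H}\mathbb E[\psi(X_{bn});\ b\text{ is cold}].\tag{10}$$

In a cold block, again given the history and the source path, the old packet is delivered with probability at most $1/2$. By (7), a new packet is delivered with probability at most $1/10$. Thus, the estimate stays constant with probability at least $2/5$, whatever the source path is. By Lemma 2ii), the conditional mean penalty of a cold block $b$ is at least $F(u)\psi(X_{bn})/5$. With (10), we obtain
$$J_{\rm all}\ge\frac{F(u)\bar\psi}{85\,n}\gtrsim u^p\bar\psi.$$

*b) Construction of the reference:* Now use the blocks $[ku,(k+1)u)$. Let $y_k$ minimize $c(X_{ku},\cdot)$, and put $z_k=\sigma(y_k)$ and $\psi_k=\mathbb E[\psi(X_{ku})]$. Let $\mathcal E_k$ be the event that $y_k$ or $z_k$ is absent at some time in $[(k+1)u,(k+3)u]$.

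We apply Lemma 2i) to $y_k$ from time $ku$, and to $z_k$ from the first visit to $y_k$ in block $k$, if there is one. With Lemma 2iii), this gives
$$\mathbb P(\mathcal E_k)\le\mathbb E\big[4c(X_{ku},y_k)+\mu(X_{ku},y_k)+36\epsilon(y_k)\big]\le40\psi_k.\tag{11}$$

Suppose that $z_k\ne z_{k-1}$, which is known at time $ku$. Let $z$ be the earlier of these two states in the ordering. Write the later one as $\sigma(y)$, with $y\in\{y_{k-1},y_k\}$. By the definition of $\sigma$, we have $\mu(y,z)>1/2$. Either $y$ is absent at time $(k+1)u$, or it is visited in block $k+1$. In the second case, $z$ is absent at the first such visit with conditional probability more than $1/2$. Thus, $\mathcal E_{k-1}\cup\mathcal E_k$ has conditional probability at least $1/2$, and
$$\mathbb P(z_k\ne z_{k-1})\le80(\psi_{k-1}+\psi_k).\tag{12}$$

The reference equals $X_0$ in the first two blocks and $z_k$ in block $k+2$, with one exception. Whenever slot $t$ would be the $u$th consecutive slot without a hit, we force a hit by setting $Z_t=X_t$ for that slot only. Then $B_t<u$ always, and each block contains at most one forced hit.

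For $k\geq1$, call block $k+2$ *good* if $z_k=z_{k-1}$ and $\mathcal E_k$ does not occur. For every slot $t$ of a good block, $z_k$ is visited in $(t-u,t]$, and this visit is a hit. So a good block contains no forced hit. Its penalty is at most $\Phi_{2u}$ for the state $z_k$, counted from the first visit at or after time $(k+1)u$. By (4), this sum has mean at most $3F(u)\psi_k$.

Any other block has penalty at most $u^{p+1}$, and accounts for at most three switches: one at its start and two around a forced hit. Summing over the blocks with (11) and (12) gives $a+u^{p+1}\nu\lesssim u^p\bar\psi$. ∎

## VI. Calculation of the Cost of Following a Reference

We now build a preemptive policy from a reference. As in [1], all its packets are canceled on source transitions, so every delivery is a synchronization.

An *attempt* sends the current value $i$. If the packet has been neither delivered nor canceled at the end of a slot, it is continued with probability $1/(2q_{ii})$ and discarded otherwise. Given the past, an attempt succeeds with probability at least $\mathbb E[2^{-\Delta}]=1/\kappa$. Each of its slots is followed by another with probability at most $1/2$. This has two consequences.

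- On average, attempts use at most $2\kappa$ slots per success.
- If attempts are made back to back, the remaining out-of-sync time has $(p+1)$th moment $\lesssim\kappa^{p+1}$.

For the second statement, note that the remaining time exceeds $s$ only if $j=\lfloor s/4\rfloor$ successive attempts fail, or if $j+1$ attempts take more than $s$ slots. The first event has probability at most $e^{-j/\kappa}$. The second has probability exponentially small in $s$.

**Lemma 4.** *For a lazy source, $J_{\rm pre}\lesssim\theta^p$. Moreover, for every reference,*
$$J_{\rm pre}\lesssim a+\theta^{p+1}\nu+(\theta^{p+1}\kappa\nu)^{\frac p{p+1}}\,a^{\frac1{p+1}}.\tag{13}$$

*Proof.* For the first claim, make attempts whenever $A_t>\theta$, in the manner of a rent-or-buy rule. Intervals longer than $\theta$ occur at rate at most $1/\theta$. Each has mean cost $\lesssim\theta^{p+1}+\lambda\kappa\lesssim\theta^{p+1}$. The other slots cost at most $\theta^p$ each.

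For (13), call a hit *missed* if $\hat X_t\ne X_t$. Call a slot *lagging* if the last hit at or before it was missed. The transmitter starts an attempt only in a lagging slot in which $\hat X_t\ne X_t$ and no attempt is running. It does so in two cases:

- type 1: the slot is a hit;
- type 2: the slot is not a hit, and the current out-of-sync interval already contains more than $\theta$ lagging slots.

Over the first $L$ slots, let $n_{\rm sw}$, $n_{\rm miss}$ and $n_{\rm lag}$ count the switches, the missed hits and the lagging slots. Put $\Sigma=\sum_{t<L}B_t^p$.

*a) Calculation of the missed hits:* Suppose that a type 1 attempt succeeds and the reference does not switch after the attempt starts. Then the estimate equals the reference from the delivery on, no further hit is missed, and no further attempt starts. Hence, at most $n_{\rm sw}+1$ type 1 attempts succeed, and type 1 attempts use at most $2\kappa(\mathbb E[n_{\rm sw}]+1)$ slots on average.

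Every missed hit lies in an attempt. The source is constant during an attempt, so a type 2 attempt contains a hit only from a switch onward. From any switch, the running attempt lasts at most two slots on average. Therefore,
$$\mathbb E[n_{\rm miss}]\lesssim\kappa(\mathbb E[n_{\rm sw}]+1).\tag{14}$$

*b) Calculation of the lagging slots:* Let the $i$th missed hit be followed by $g_i$ consecutive slots without a hit, truncated at time $L$. These slots contribute at least $g_i^{p+1}/(p+1)$ to $\Sigma$, and $n_{\rm lag}=n_{\rm miss}+\sum_ig_i$. Applying Hölder's inequality to this sum, and then to the expectation, gives
$$\mathbb E[n_{\rm lag}]\le\mathbb E[n_{\rm miss}]+\mathbb E[n_{\rm miss}]^{\frac p{p+1}}\big((p+1)\mathbb E[\Sigma]\big)^{\frac1{p+1}}.\tag{15}$$

*c) Calculation of the age cost:* Every hit inside an out-of-sync interval is missed. So the interval consists of $U$ non-lagging slots followed by $V$ lagging slots, and its penalty is $\lesssim U^{p+1}+V^{p+1}$.

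In a non-lagging slot, $A_t\le B_t$. Hence, the terms $U^{p+1}$ sum to at most $(p+1)\Sigma$. If $V\le\theta$, then $V^{p+1}\le\theta^pV$. At most $n_{\rm lag}/\theta$ intervals have $V>\theta$ before time $L$. From the moment this happens, attempts are made back to back, so the conditional mean of $V^{p+1}$ is $\lesssim(\theta+\kappa)^{p+1}\lesssim\theta^{p+1}$. The mean age cost is thus $\lesssim\mathbb E[\Sigma]+\theta^p\mathbb E[n_{\rm lag}]$.

*d) Calculation of the transmission cost:* Each successful type 2 attempt ends an interval with more than $\theta$ lagging slots, so there are at most $n_{\rm lag}/\theta$ of them. Using $\lambda\kappa/\theta\le\theta^p$, the mean cost of all attempts is
$$\lesssim\lambda\kappa(\mathbb E[n_{\rm sw}]+1)+\theta^p\mathbb E[n_{\rm lag}].$$

We add the two costs, substitute (14) and (15), divide by $L$, and let $L\to\infty$. Since $\theta^p\kappa\le\theta^{p+1}$ and $\lambda\kappa\le\theta^{p+1}$, we obtain (13). ∎

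*Proof of Theorem 1b).* Put $Q=\theta^{p+1}/\Lambda$, which is at least one. By Lemmas 3 and 4, every lazy source satisfies
$$J_{\rm pre}\lesssim\big(Q+(\kappa Q)^{\frac p{p+1}}\big)J_{\rm all}.\tag{16}$$

If $\kappa\le2\Lambda$, then $Q\le2\kappa^p+\kappa/d\le3\kappa^p$, and hence $Q\lesssim(\kappa Q)^{p/(p+1)}$. Also, $m^{p+1}\le3\Lambda/\kappa$, so $\kappa Q\le3(\theta/m)^{p+1}$. The factor in (16) is therefore $\lesssim\Gamma$.

If $\kappa>2\Lambda$ and all $q_{ii}\le3/4$, then $m\le2$, and $J_{\rm all}\ge1/8$ by (8). The first claim of Lemma 4 gives $J_{\rm pre}\lesssim\theta^p\lesssim\Gamma J_{\rm all}$. ∎

## VII. Results for Specific Channels

We evaluate Theorem 1 for the three sub-cases of DPH delays named in [1]. For geometric and mixed-geometric delays, the hazard rate is largest in the first slot. Hence, $d=1/\mathbb P(\Delta=1)$ and $d\le\kappa\le2d\le2\Lambda$. For a geometric delay, $d$ is the mean. For a deterministic delay $D$, we have $d=D$ and $\kappa=2^D$. Substituting in (6) gives Table I.

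**Table I.** Worst-case value of $J_{\rm pre}/J_{\rm all}$, up to factors that depend only on $p$.

| Delay | Weight | Range of $q_{ii}$ | Ratio | Ratio for $p=1$ |
|---|---|---|---|---|
| Geometric or mixed-geometric | any $\lambda\ge0$ | $[1/2,1)$ | $d^{p/(p+1)}$ | $\sqrt d$ |
| Deterministic | $\lambda=0$ | $[1/2,3/4]$ | $2^{pD}$ | $2^D$ |
| Deterministic | $\lambda\ge2^{pD}$ | $[1/2,1)$ | $(4^D/D)^{p/(p+1)}$ | $2^D/\sqrt D$ |

The lower bounds apply to the SMDP policy of [1], and no refinement of its thresholds can remove them. The upper bounds concern the best preemptive policy, which need not be a multi-threshold policy. They measure the loss caused by the preemption rule alone.

The constants are not optimized, and the construction uses large delays and of order $\theta$ states. The results therefore do not predict a large gain in the small numerical examples of [1]. They also rely on the monitor keeping the latest received value. Finally, when $\kappa>2\Lambda$ and self-transition probabilities may approach one, we prove only Theorem 1a) and the upper bound (16), which do not match in general.
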